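# A Dichotomy for Reducing Maximum Expected Utility Computation with Unbounded In-Degree to Maximum a Posteriori Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the maximum expected utility of an influence diagram (MEU) reduces to maximum a posteriori inference in a Bayesian network (MAP) when decisions have few parents. We ask what remains of this reduction when decisions observe arbitrarily many variables, so that strategies have exponential size. We give the answer for additive approximation and every fixed information pattern. It depends on two graphical conditions: the observations of any two agents must be d-separated by those they share, and an agent with many actions may influence only agents who see all of its chance observations. If both hold, approximate MEU reduces to MAP in polynomial time. If, in addition, the diagram has bounded treewidth without its information arcs, there is a randomized reduction to MAP in polytrees. If either condition fails, approximate MEU is NEXP-complete, even under that treewidth bound.

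**Keywords:** Influence diagrams, maximum expected utility, maximum a posteriori inference, d-separation, complexity dichotomy.

## 1 Introduction

Given a Bayesian network and some evidence, the maximum a posteriori problem (MAP) asks for the probability of the best explanation over a chosen set of variables [18]. Given an influence diagram, the maximum expected utility problem (MEU) asks for the value of the best way of acting on the available observations [13]. The decisions may belong to different agents, who need not share what they know.

Mauá [16] showed how to translate each problem into the other. His translation of MEU creates one MAP variable for each configuration of the parents of each decision, and so he restricts the in-degree of decisions. Without that restriction a strategy may be exponentially large. But MEU asks only for a number, which may be within reach even when the strategy attaining it is not. This suggests a question: *for which arrangements of who observes what does MEU still reduce to MAP when decisions have arbitrarily many parents?*

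Computing the exact value is NEXP-hard already for two binary decisions with independent observations (Remark 4), so we allow an additive error. Two cases are then known from the theory of interactive proofs. Agents who receive correlated questions give an NEXP-complete problem [5], while agents who receive independent questions give a problem in AM [1]. Influence diagrams also allow overlapping observations, hidden common causes, and actions that change what other agents see.

In this work we classify all such arrangements. After reviewing some tools (Sec. 2) and the MAP problem (Sec. 3), we define information patterns and a graphical property of them that we call *tameness* (Sec. 4). For tame patterns we reduce approximate MEU to MAP, and its bounded-treewidth case to MAP in polytrees (Sec. 5). For every other pattern we prove that both problems are NEXP-complete (Sec. 6). The same property separates quasi-polynomial approximation schemes from NP-hardness in diagrams with a fixed graph and large cardinalities. We end with the limitations of these results (Sec. 7).

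## 2 Some Tools from Graph Theory and Complexity Theory

A *walk* in a directed acyclic graph (DAG) is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. An interior occurrence of a node is a *collider* if both neighboring arcs point into it. For disjoint sets $A,B,Z$, the set $Z$ *d-separates* $A$ from $B$ if no walk from $A$ to $B$ has all its colliders in $Z$ and all its other nodes outside $Z$. This is equivalent to the usual definition by paths. It implies conditional independence in every distribution that factorizes over the DAG. Conversely, every DAG has a nonsingular Gaussian distribution whose conditional independences are exactly its d-separations [20].

The *treewidth* of a DAG is that of its moral graph. It is at most $w$ if there is a sequence of sets of at most $w+1$ nodes such that each node lies in some set together with its parents, and each node occurs in consecutive sets only.

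Complexity classes are understood as classes of promise problems. The class AM consists of the problems with a bounded-error randomized many-one reduction to a language in NP. We use the following results.

- **(F1)** A #P function can be approximated within relative error $\eta$ in deterministic time polynomial in the input size and $1/\eta$, using a $\Sigma_2^p$ oracle [21].
- **(F2)** If a problem has a bounded-error randomized reduction to a language in the polynomial hierarchy PH, then a language in PH separates its yes-instances from its no-instances [14]. Moreover, $\mathrm{PH}\subseteq\mathrm{P}^{\mathrm{PP}}$ [22].
- **(F3)** There is a constant $\gamma_0>0$ with the following property. Given a circuit that maps each string in $\{0,1\}^n$ to a clause of three literals, it is NEXP-hard to tell whether all the clauses can be satisfied or every assignment falsifies at least a fraction $\gamma_0$ of them. For explicitly listed clauses the problem is NP-hard ([4,5]; see [3, Ch. 11]).
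- **(F4)** For each $m$, let $c_1,\dots,c_{2m-1}$ be the sequence $1,\dots,m,\dots,1$. Every permutation of $\{0,1\}^m$ is a composition of $2m-1$ steps, where step $i$ exchanges some pairs of strings that differ only in coordinate $c_i$ [6].

## 3 Bayesian Networks and MAP Inference

A Bayesian network is a DAG of finite-valued variables with a rational table $P(X\mid\mathrm{pa}(X))$ for each variable $X$. The joint distribution is the product of the tables. In the decision version of MAP we are given variables $\mathbf M$, evidence $\mathbf e$ and a threshold, and we must decide whether $\max_{\mathbf m}P(\mathbf m,\mathbf e)$ exceeds the threshold.

Park and Darwiche [18] proved that MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete, and NP-complete in polytrees. The probability of a single partial configuration is a #P function divided by a known denominator, so (F1) applies to it. When the treewidth is bounded, it can be computed exactly in polynomial time.

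## 4 Information Patterns and the Approximate MEU Problem

An influence diagram has chance, decision and value variables. A strategy assigns to each decision variable a function of its parents, and MEU is the largest expectation of the total utility $U$ that a strategy achieves. We assume neither perfect recall nor a bound on the in-degree of decisions. After shifting and scaling, the utility functions are nonnegative and their maxima add up to at most one. The *blind treewidth* of a diagram is its treewidth, in the sense of [16], after deleting the arcs into decision variables.

An *information pattern* is a DAG $H$ whose nodes are *chance nodes* and *agents*. Each agent is labeled *narrow* or *wide*. A diagram *follows* $H$ if its chance and decision variables come partitioned into a *remainder* and possibly empty *blocks*, one for each node of $H$, subject to three requirements.

1. The block of a chance node $C$ consists of chance variables, some of which are marked *visible*. Their parents lie in the same block or are visible variables in the blocks of $\mathrm{pa}(C)$.
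2. The block of an agent $D$ consists of decision variables, all visible. The parents of each are exactly the visible variables in the blocks of $\mathrm{pa}(D)$. If $D$ is narrow, the block has at most one variable, and that variable is binary.
3. The remainder consists of chance variables. These and the value variables may have any chance or decision variables as parents.

Thus a pattern fixes the flow of information, and leaves free both the amount of information and the utility. An *action* of an agent is a configuration of its block. A diagram is *flat* if the remainder is empty and each block has at most one variable, which is visible.

The problem $\mathrm{GapMEU}(H)$ takes a diagram that follows $H$, a rational $t$, and an error $\varepsilon$ with $1/\varepsilon$ in unary. It asks to distinguish $\mathrm{MEU}\ge t+\varepsilon$ from $\mathrm{MEU}\le t-\varepsilon$.

Let $O(D)$ be the set of chance parents of an agent $D$, and let $H_C$ be the subgraph induced by the chance nodes.

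**Definition 1.** A pattern is *tame* if the following hold for all agents $D$ and $D'$.

- **(T1)** In $H_C$, the set $O(D)\cap O(D')$ d-separates $O(D)\setminus O(D')$ from $O(D')\setminus O(D)$.
- **(T2)** If $D$ is wide and there is a directed path from $D$ to $D'$ whose interior nodes, if any, are all chance nodes, then $O(D)\subseteq O(D')$.

Tameness can be checked in polynomial time. A sequence of agents with perfect recall is tame. So is any pattern whose chance nodes are all roots and whose wide agents have no children, however the observations overlap. The pattern $D\leftarrow X\to Y\to D'$ violates (T1). The pattern $X\to D\to D'$ violates (T2) exactly when $D$ is wide.

Decentralized control [8] and dependency stochastic satisfiability [15] are NEXP-complete in general. For individual patterns, the closest results are those mentioned in the introduction. The pattern $D\leftarrow X\leftarrow C\to Y\to D'$ is NEXP-hard [5], even with one-bit actions [9]. Aaronson, Impagliazzo and Moshkovitz [1] placed in AM the case in which each agent sees its own independent root; see [7] for polynomially many agents. For influence diagrams, the approximation scheme of [17] needs bounded cardinalities and bounded treewidth with the information arcs included. Condition (T2) is a relaxation of the partial nestedness of Ho and Chu [11]. Condition (T1) leads to the lattice conditional independence models of Andersson and Perlman [2].

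## 5 Reducing MEU to MAP in Tame Patterns

Fix a tame pattern $H$ and a diagram of size $N$ that follows it. Constants may depend on $H$. We first turn the diagram into a game with independent sources of randomness, and then shrink that game by sampling.

The *observer set* of a chance node is the set of agents among its children. Let $S_1,\dots,S_s$ be the distinct nonempty observer sets, in order of nonincreasing size. *Group* $j$ consists of the nodes with observer set $S_j$, and $X_j$ denotes their visible variables. Write $i\prec j$ if $S_i\supsetneq S_j$, which implies $i<j$. Agent $D$ observes $X_D=(X_j:D\in S_j)$. An agent who observes group $j$ also observes every group $i\prec j$.

For a profile $a$ of actions, let $P_a$ be the distribution of the chance variables when the decisions are clamped at $a$. For $x=(x_1,\dots,x_s)$ put
$$W(x,a)=\mathbb E_a\bigl[U\cdot\mathbf 1\{X=x\}\bigr],\qquad\text{so that}\quad 0\le W(x,a)\le P_a(x).$$

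**Lemma 1.** *If $P_a(x)>0$, then $P_a(x)=\prod_{j}P_a(x_j\mid x_{\prec j})$.*

*Proof.* Take a centered nonsingular Gaussian vector whose conditional independences are the d-separations of $H_C$. For a set $A$ of nodes, let $\Pi_A$ be the orthogonal projection onto the span of the coordinates in $A$, with covariance as the inner product. Then $A\cap B$ d-separates $A\setminus B$ from $B\setminus A$ if and only if
$$(\Pi_A-\Pi_{A\cap B})(\Pi_B-\Pi_{A\cap B})=0,$$
that is, if and only if $\Pi_A\Pi_B=\Pi_{A\cap B}$. The coordinates are linearly independent, so the spans of $A$ and $B$ intersect in the span of $A\cap B$. The condition therefore says that $\Pi_A$ and $\Pi_B$ commute. In that case we also have $\Pi_{A\cup B}=\Pi_A+\Pi_B-\Pi_A\Pi_B$.

By (T1) the projections $\Pi_{O(D)}$ generate a commutative algebra. By the two formulas above, this algebra contains $\Pi_A$ for every set $A$ built from the sets $O(D)$ by unions and intersections. Hence the d-separation holds for any two such sets. Choose
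$$A=\bigcap_{D\in S_j}O(D),\qquad B=\bigcup_{i<j}\ \bigcap_{D\in S_i}O(D).$$
Then $B$ consists of groups $1,\dots,j-1$, the set $A\cap B$ consists of the groups $i\prec j$, and $A\setminus B$ is group $j$.

Under $P_a$ the visible chance variables, taken block by block, factorize over $H_C$. So $P_a(x_j\mid x_1,\dots,x_{j-1})=P_a(x_j\mid x_{\prec j})$, and the chain rule gives the result. □

We next deal with arcs that leave agents. Let $M\le2^{|H|}$ be the number of joint actions $\nu$ of the narrow agents. A *rule* for $D$ maps the joint actions of the agents in $\mathrm{pa}(D)$ to actions of $D$, and differs from a fixed default action on at most $M$ arguments. A profile $\rho$ of rules can be written with $b=N^{O(1)}$ bits.

Evaluating the rules in topological order gives a profile of actions $a(\rho)$. Doing so with the narrow agents forced to play $\nu$ gives a profile $a(\rho,\nu)$. The two profiles coincide when $\nu$ is the narrow part of $a(\rho)$.

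A *plan* $\pi$ gives each agent $D$ a rule $\pi_D(x_D)$ for each observation $x_D$. A plan is a strategy, and its expected utility is
$$E(\pi)=\sum_x W\bigl(x,a(\pi(x))\bigr).\tag{1}$$

Let $A_j$ be the set of agents with a directed path, through chance nodes only, to group $j$ or to a group $i\prec j$. The marginal $P_a(x_j,x_{\prec j})$ depends on $a$ only through the actions of $A_j$. Let $B_j$ be the set of agents all of whose chance parents lie in groups $i\prec j$.

**Lemma 2.** *(i) Some plan is an optimal strategy. (ii) The actions of $A_j$ in $a(\rho,\nu)$ are determined by $\nu$ and the rules $\rho_{B_j}$.*

*Proof.* Call a directed path *clear* if none of its nodes, except possibly the last, is a narrow agent. Applying (T2) repeatedly, a clear path from an agent $D$ to an agent $D'$ gives $O(D)\subseteq O(D')$.

(i) Fix an optimal strategy and an agent $D'$. Each $x$ determines all the actions. Express the action of each wide parent of $D'$ in terms of its own parents, and continue in this way until only narrow agents and chance nodes remain. Every wide agent met has a clear path to $D'$. So the actions observed by $D'$ are a function of $x_{D'}$ and the narrow actions, and at most $M$ configurations of them occur for each $x_{D'}$. Resetting the choice of $D'$ to the default on all other configurations changes no action at any $x$. Doing this for every agent yields a plan.

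(ii) The same unrolling shows that only the rules of wide agents $D$ with a clear path to group $j$, or to a group $i\prec j$, are used. Such a path extends to every $D'\in S_j$. Hence $O(D)\subseteq O(D')$ for all $D'\in S_j$, and $D\notin S_j$ by acyclicity. The observer set of each node in $O(D)$ thus strictly contains $S_j$, so $D\in B_j$. □

A *free game* has independent finite-valued sources $R_1,\dots,R_s$. Each player sees a fixed subset of the sources and gives an answer from a finite set. A referee pays an amount in $[0,1]$ that depends on all sources and answers. The *value* $\mathrm{val}$ is the largest expected payoff. The following construction uses a change of measure, as in Witsenhausen's static reduction [23]. What matters here is that the density is bounded by the constant $K=(2M)^s$.

**Transformation 1.** *Build a free game $\Gamma$ as follows.*

1. *For each $j$, define a sampler for $X_j$. It draws $\nu$ uniformly and then generates the variables of $X_j$ one at a time. For each variable it takes the conditional distribution under $P_{a(\rho,\nu)}$, given $x_{\prec j}$ and the variables already generated. It rounds this to a distribution whose values are multiples of $2^{-\lambda}$ and are at least $1-\frac1{2N}$ times the true ones. If the conditioning event is null, it outputs a fixed value.*
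2. *The rounding is a deterministic function of the conditioning event and the actions of $A_j$. By Lemma 2, the output is then a function $F_j(R_j;x_{\prec j},\rho_{B_j})$ of a uniform bit string $R_j$. Let $Q_j(\,\cdot\mid x_{\prec j},\rho_{B_j})$ be its distribution.*
3. *Player $D$ sees $(R_j:D\in S_j)$ and answers with a rule $\rho_D$.*
4. *The referee computes $x_j=F_j(R_j;x_{\prec j},\rho_{B_j})$ for $j=1,\dots,s$ and pays*
$$v(x,\rho)=\frac{W(x,a(\rho))}{K\prod_jQ_j(x_j\mid x_{\prec j},\rho_{B_j})}.$$

Suppose that $P_{a(\rho)}(x)>0$. The sampler draws the narrow part of $a(\rho)$ with probability $1/M$, and rounding loses at most a factor of two. Thus $Q_j\ge P_{a(\rho)}(x_j\mid x_{\prec j})/(2M)$. By Lemma 1, for all $x$ and $\rho$,
$$W(x,a(\rho))\le K\prod_jQ_j(x_j\mid x_{\prec j},\rho_{B_j}).\tag{2}$$
In particular, the payoff lies in $[0,1]$.

*Remark 1.* Nonzero probabilities in the diagram are at least $2^{-N^{O(1)}}$, so a polynomial $\lambda$ suffices. One estimates the joint probabilities within relative error $1/(10N)$, normalizes, rounds down, and gives the surplus to the first value. By (F1), a polynomial-time algorithm with a $\Sigma_2^p$ oracle computes $F_j$ and $Q_j$ exactly, and computes $v$ within any inverse-polynomial error. No oracle is needed when the blind treewidth is bounded.

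**Lemma 3.** $\mathrm{MEU}=K\cdot\mathrm{val}(\Gamma)$.

*Proof.* For a plan $\pi$ let $Q^\pi(x)=\prod_jQ_j(x_j\mid x_{\prec j},\pi_{B_j}(x))$. This is a probability distribution, because $\pi_{B_j}(x)$ depends only on $x_{\prec j}$. By (1) and (2),
$$E(\pi)=K\cdot\mathbb E_{x\sim Q^\pi}\,v(x,\pi(x)).\tag{3}$$

Given an optimal plan, define $x$ from the sources by $x_j=F_j(R_j;x_{\prec j},\pi_{B_j}(x))$. Then $x\sim Q^\pi$, and $x_j$ depends only on $R_j$ and $R_{\prec j}$. Player $D$ can therefore compute $x_D$ and answer $\pi_D(x_D)$, after which the referee recovers the same $x$. By (3), $K\cdot\mathrm{val}(\Gamma)\ge\mathrm{MEU}$.

Conversely, let $\sigma$ be a strategy for $\Gamma$. For each $j$, each context $c=(x_{\prec j},\rho_{B_j})$ and each $x_j$, independently choose a uniform $G_j(c,x_j)$ among the strings $r$ with $F_j(r;c)=x_j$. If there is no such string, choose any. For fixed $G$, define recursively
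$$r_j=G_j\bigl((x_{\prec j},\sigma_{B_j}(r)),\,x_j\bigr).$$
Since $\sigma_{B_j}(r)$ depends only on $r_{\prec j}$, the string $r_j$ depends only on $x_j$ and $x_{\prec j}$. Hence $\pi^G_D(x_D)=\sigma_D(r)$ is a plan.

Now draw $G$, and then $x\sim Q^{\pi^G}$. Condition on $G_i$ and $x_i$ for all $i<j$. This fixes $r_1,\dots,r_{j-1}$ and the context $c$, and $x_j$ has distribution $Q_j(\cdot\mid c)$ independently of $G_j$. So $r_j$ is uniform and $F_j(r_j;c)=x_j$. Thus $r$ is distributed as the sources of $\Gamma$, and on $r$ and $\sigma(r)$ the referee recovers $x$. By (3), the average of $E(\pi^G)$ is $K$ times the payoff of $\sigma$. This average is at most $\mathrm{MEU}$. □

For a free game $\Gamma$, let $\Gamma_k$ be the random game obtained by drawing $k$ independent copies of each source and replacing the source by a uniform index into its list. Sampling is known to preserve the value when each player has its own source [1]. For overlapping views and bounded answers, a closely related statement is the testability of hypergraph ground state energies [12]. We need a polynomial sample size, so we include a proof.

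**Lemma 4.** *For every $s$ there is a polynomial $p_s$ with the following property. If $\Gamma$ has $s$ sources and at most $2^b$ answer profiles, where $b\ge1$, and if $0<\eta\le1$ and $k\ge p_s(b/\eta)$, then*
$$\mathrm{val}(\Gamma)\le\mathbb E\,\mathrm{val}(\Gamma_k)\le\mathrm{val}(\Gamma)+\eta.$$

*Proof.* Restricting an optimal strategy to the sample gives the first inequality. We prove the second by induction on $s$; the case $s=0$ is trivial. The sources can be replaced one at a time. It therefore suffices to show that replacing one source $Z$ by copies $Z_1,\dots,Z_k$ raises the expected value by at most $\eta/s$.

Let $g$ range over the joint strategies of the players who do not see $Z$. For fixed $g$ and $Z=z$, the other players face a free game with $s-1$ sources. Call its value $\varphi(z,g)$. The value of the whole game is $\max_g\mathbb E\varphi(Z,g)$ before the replacement and $\max_g\frac1k\sum_i\varphi(Z_i,g)$ after it.

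Let $\omega$ be an independent sample of $\ell=\lceil p_{s-1}(2sb/\eta)\rceil$ copies of each other source. Let $\varphi_\omega(z,g)$ be the value of the smaller game on this sample. By induction,
$$\varphi(z,g)\le\mathbb E_\omega\varphi_\omega(z,g)\le\varphi(z,g)+\frac{\eta}{2s}\qquad\text{for all }z,g.$$
It follows that
$$\mathbb E\max_g\frac1k\sum_i\varphi(Z_i,g)\le\mathrm{val}(\Gamma)+\frac\eta{2s}+\mathbb E_\omega\,\mathbb E\max_g\Bigl[\frac1k\sum_i\varphi_\omega(Z_i,g)-\mathbb E_Z\varphi_\omega(Z,g)\Bigr].$$
The function $\varphi_\omega(\cdot,g)$ depends on $g$ only through its answers at the $\ell^{s-1}$ sampled points. For fixed $\omega$, the last maximum therefore ranges over at most $2^{b\ell^{s-1}}$ functions with values in $[0,1]$. By Hoeffding's maximal inequality its expectation is at most $\sqrt{b\ell^{s-1}/k}$. This is at most $\eta/(2s)$ once $k\ge4s^2b\ell^{s-1}/\eta^2$. □

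**Theorem 1.** *If $H$ is tame, then $\mathrm{GapMEU}(H)$ is in PH and has a deterministic polynomial-time many-one reduction to MAP. On diagrams of bounded blind treewidth it is in AM and has a randomized polynomial-time many-one reduction to MAP in polytrees.*

*Proof.* Let $\eta=\varepsilon/(4K)$. Changing one of the $sk$ copies changes $\mathrm{val}(\Gamma_k)$ by at most $1/k$. By the bounded differences inequality, $\mathrm{val}(\Gamma_k)$ is within $\eta$ of its mean except with probability $2e^{-2\eta^2k/s}$. By Lemmas 3 and 4, a polynomial $k$ thus ensures
$$|\mathrm{val}(\Gamma_k)-\mathrm{MEU}/K|\le2\eta$$
with probability at least $2/3$.

A strategy for $\Gamma_k$ is a table of polynomial size, and its payoff is an average of $k^s$ terms. By Remark 1 the payoff can be computed within $\eta$. Draw the sample, and ask whether some table has computed payoff at least $t/K$. The total error is at most $3\eta<\varepsilon/K$, so the answer solves the instance with probability at least $2/3$.

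In general this question is in $\Sigma_3^p$. By (F2), a language in $\mathrm{PH}\subseteq\mathrm{NP}^{\mathrm{PP}}$ solves $\mathrm{GapMEU}(H)$, and that language reduces to MAP. For bounded blind treewidth the question is in NP, so it reduces to MAP in polytrees. □

*Remark 2.* If $H$ has a wide agent, the second reduction has a converse. Put the variables of a CNF formula in the agent's block, and let a chain in the remainder check a random clause, as in [18]. This shows NP-hardness at blind treewidth two. For any fixed bound $w\ge2$ on the blind treewidth, $\mathrm{GapMEU}(H)$ is then equivalent to MAP in polytrees under randomized reductions.

*Remark 3.* Membership in AM needs no treewidth bound if all block variables are visible and each $O(D)$ is closed under ancestors in $H_C$. The samplers then read their probabilities from the tables, in topological order. By a union bound, one polynomial batch of random seeds for forward sampling estimates $W(x,a)/P_a(x)$ for all $x,a$ with $P_a(x)>0$ at once. This includes the result of [1] for any fixed number of provers.

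**Corollary 1.** *If $H$ is tame, the MEU of a flat diagram can be approximated within $\varepsilon$ in deterministic time $\exp((\varepsilon^{-1}\log N)^{O(1)})$. If the decisions have boundedly many values, the time is $N^{(1/\varepsilon)^{O(1)}}$, whatever the cardinalities of the chance variables.*

*Proof.* We have $b=O(\log N)$ in the first case and $b=O(1)$ in the second, and there are polynomially many contexts. Let each sampler invert its distribution function. The breakpoints, taken over all contexts and all $\nu$, split each source into polynomially many cells. The value of $\Gamma_k$ depends only on the cells in which the copies fall. We can therefore compute $\mathbb E\,\mathrm{val}(\Gamma_k)$ by enumerating $N^{O(k)}$ choices of cells and at most $2^{bk^s}$ strategies. Lemmas 3 and 4 allow $k=(b/\varepsilon)^{O(1)}$. □

## 6 Reducing NEXP to MEU in All Other Patterns

A *succinct graph* is a Bayesian network that outputs a random pair $(u_0,u_1)$ of strings in $\mathbb Z_q^L$. We view the pair as an edge, and allow loops. Let
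$$\mathrm{cut}=\max_{c:\,\mathbb Z_q^L\to\{0,1\}}P\bigl(c(u_0)\ne c(u_1)\bigr).$$
The graph is *sequential* if it is generated by a Markov chain with explicitly listed states, whose $i$-th state determines the $i$-th symbols of both strings. Swapping the ends with probability $1/2$, we may assume that both orientations of an edge are equally likely.

The sequential case of the next lemma is what gives hardness at bounded treewidth. Its proof borrows the use of routing networks from [19] and a test for sortedness from [10].

**Lemma 5.** *It is NEXP-hard to distinguish $\mathrm{cut}\ge5/6$ from $\mathrm{cut}\le5/6-\gamma$, (i) for succinct graphs and some constant $\gamma>0$, and (ii) for sequential graphs and some inverse-polynomial $\gamma$.*

*Proof.* (i) Draw a clause $l_1\vee l_2\vee l_3$ of the formula in (F3). Let $e$ be a new variable private to this clause, and let $f$ be a new variable shared by all clauses. Draw one of the six pairs inside the triples $(l_1,l_2,e)$ and $(\neg e,l_3,f)$, and demand that its members differ. Complementing all variables preserves the demands, so we may take $f$ to be false. The best choice of $e$ then meets four demands if the clause is satisfied, and two otherwise.

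A demand has the form $v\ne v'$ or $v=v'$ for variables $v,v'$. Let $e'$ be a vertex private to the demand. With probability $1/2$ output the edge $(v',e')$. Otherwise output $(v,v')$ in the first case and $(v,e')$ in the second. The best choice of $e'$ cuts both edges if the demand is met, and one otherwise. Hence $\mathrm{cut}=(4+\theta)/6$, where $\theta$ is the largest probability with which an assignment satisfies the drawn clause. This proves (i).

(ii) Repeat a literal so that each clause has four. Number the occurrences of literals by $z\in\{0,1\}^m$, where $m=n+2$ and the two lowest bits give the place within the clause. A *packet* consists of a variable name and a truth value. Write $p\sqsubseteq p'$ if $p=p'$ or the name in $p$ is smaller than the name in $p'$. This relation is transitive.

Let $h=2m-1$. Take as new Boolean variables the bits of packets $p_i(z)$, for $0\le i\le h$. For uniform $z,d\in\{0,1\}^m$, consider the following tests.

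- The four packets of layer $0$ in the clause containing $z$ have the correct names, and their values satisfy the clause.
- For $i=1,\dots,h$: on the pair formed by $z$ and its neighbor in coordinate $c_i$, layer $i$ equals layer $i-1$, possibly swapped.
- For $j=1,\dots,m$: with $d_j=d\bmod2^j$, if $z+d_j<2^m$ then $p_h(z)\sqsubseteq p_h(z+d_j)$.

If the formula is satisfiable, (F4) lets us route the packets of a satisfying assignment into sorted order, and no test ever fails.

Suppose now that each test fails with probability at most $\eta$. Call a position *good* if, for every $j$, fewer than a quarter of the $2^j$ offsets give a failure of the third kind with that position as left end, and likewise as right end. By Markov's inequality, at most a fraction $8m\eta$ of the positions are not good.

For good positions $z<z'$, choose $j$ with $2^{j-1}<z'-z+1\le2^j$. Fewer than $2^{j-1}$ points of the interval $[z,z']$ fail against $z$ or $z'$. So some $y$ satisfies $p_h(z)\sqsubseteq p_h(y)\sqsubseteq p_h(z')$. Good packets with the same name are therefore equal, and they define an assignment.

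For every pair in every layer, choose whether to swap, consistently with the packets whenever the test passes. This gives each occurrence a route, and the routes occupy each layer bijectively. All but a fraction $(h+8m)\eta\le10m\eta$ of the occurrences keep their packet along the route and end at a good position. The assignment thus satisfies all but a fraction $(40m+1)\eta$ of the clauses. In a no-instance, some test must fail with probability at least $\gamma_0/(41m)$.

Each test is decided by a polynomial-size circuit that reads $z$, $d$ and at most four packets. For each test and each $(z,d)$, introduce a private variable for every gate. Write the usual clauses of at most three literals, stating that the gates are evaluated correctly and that the output is true. Fix the input gates for $z$ and $d$ by unit clauses, and pad short clauses by repeating literals. Draw uniformly a test, one of its clauses, and $(z,d)$. Then $\theta=1$ in a yes-instance, and $1-\theta$ is at least an inverse polynomial in a no-instance. Apply the construction of part (i) to this random clause.

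It remains to see that the resulting graph is sequential. Name each vertex by a tag from a set of polynomial size, followed by two $m$-bit strings read in parallel from the lowest bit. First draw the test, the clause, the demand and the edge, and for a clause fixing an input gate also the relevant bit of $(z,d)$. These choices have polynomially many outcomes, and they fix both tags. The strings of each end are $(z,d)$, $(0,0)$ or $(z',0)$. Here $z'$ is $z$, or $z$ with one bit flipped, or $z$ with its two lowest bits overwritten, or $z+d_j\bmod2^m$. A Markov chain generates them by storing the initial choices, the current bits of $z$ and $d$, and a carry. □

A pattern may force one agent to see the action of another, so we need several versions of one game. Let $x=(u_0,u_1)$, let $\tau$ be an independent fair bit, and let $y=u_\tau$. In the first three games, Alice sees $x$ and outputs a bit $\alpha$, and Bob sees $y$ and outputs a bit $\beta$.

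- **(G1)** They see nothing else, and win if $\alpha\oplus\beta=\tau$.
- **(G2)** Alice also sees $\beta$, and they win if $\alpha=\tau$.
- **(G3)** Bob also sees $\alpha$, and they win if $\beta=\tau$.
- **(G4)** Alice sees $(x,\tau)$ and names a vertex $u$. Bob sees only $u$ and outputs $\beta$. They win if $u\in\{u_0,u_1\}$ and $\beta=\tau$.

**Lemma 6.** *Each of the four games has value $(1+\mathrm{cut})/2$.*

*Proof.* In (G1), (G2) and (G4), Bob's policy is a coloring $c$ of the vertices. Given $x$, Alice's best response wins with probability $1$ if $c(u_0)\ne c(u_1)$, and with probability $1/2$ otherwise.

In (G3), Bob's policy at a vertex $y$ is either constant or of the form $c(y)\oplus\alpha$. If it always has the second form, the game is (G1). Otherwise, replace each constant policy by one of the second form, with an independent fair bit $c(y)$. Loops are won with probability $1/2$ under any policy. Consider an edge with distinct ends, at least one of them constant, and average over its two orientations. Before the replacement, Alice's best response wins with probability $3/4$ if one end is constant and $1/2$ if both are. Afterwards it wins with expected probability $3/4$. So constant policies bring no gain. □

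We now embed these games in the pattern. All blocks that are not mentioned are empty, and the utility is the indicator of winning.

**Transformation 2.** *Suppose that (T2) fails for a path from $D$ to $D'$, and take $C\in O(D)\setminus O(D')$.*

1. *The block of $C$ generates $(x,\tau)$ and makes exactly these visible.*
2. *The block of $D$ has $L$ variables, which name a vertex $u$. The interior nodes of the path copy $u$.*
3. *The block of $D'$ is the bit $\beta$. A chain in the remainder compares $u$ with $u_0$ and $u_1$, symbol by symbol.*

By acyclicity, $C$ is not on the path and $D$ observes no node of the path. Agent $D'$ sees only copies of $u$. The diagram is therefore the game (G4).

Suppose instead that (T1) fails for $D$ and $D'$. Take a shortest walk $w_0,\dots,w_r$ in $H_C$ that witnesses the failure, with $w_0\in O(D)\setminus O(D')$ and $w_r\in O(D')\setminus O(D)$. By minimality, no interior node is observed by exactly one of the two agents. So the colliders are observed by both, and the other interior nodes by neither.

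**Transformation 3.** *Give each occurrence on the walk its own variables in the block of its node. Give $D$ the bit $\alpha$ and $D'$ the bit $\beta$.*

1. *If the walk has no collider, its arcs point away from some $w_j$. Exchanging the names of the agents if necessary, assume $j<r$. Let $w_j$ generate and show $x$, and let $w_{j-1},\dots,w_0$ copy it. Let $w_{j+1}$ draw $\tau$ invisibly and show $y$, and let $w_{j+2},\dots,w_r$ copy $y$.*
2. *If there are $k\ge1$ colliders, they cut the walk into segments $0,\dots,k$. In segment $i$ the arcs point away from one non-collider. It draws a uniform key $\kappa_i$, which the other non-colliders of the segment copy. Here $\kappa_0\in(\mathbb Z_q^2)^L$ and $\kappa_1,\dots,\kappa_k\in\mathbb Z_q^L$. The first collider generates $x,\tau,y$ invisibly and shows $(x+\kappa_0,\ y+\kappa_1)$. For $i\ge2$, the $i$-th collider shows $\kappa_i-\kappa_{i-1}$.*
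3. *Use the winning condition of (G2) if $H$ has the arc $D'\to D$, that of (G3) if it has the arc $D\to D'$, and that of (G1) otherwise.*

**Lemma 7.** *The diagram produced by Transformation 3 has $\mathrm{MEU}=(1+\mathrm{cut})/2$.*

*Proof.* No chance variable depends on a decision. In case 1, the chance observations of $D$ and $D'$ are exactly $x$ and $y$, and Lemma 6 applies.

In case 2, let $T$ be everything the colliders show. For fixed $(x,\tau)$, the map from the keys to $T$ is a bijection. So $T$ is uniform and independent of $(x,\tau)$. The chance observations of the agents are $(T,\kappa_0)$ and $(T,\kappa_k)$. Given $T$, knowing $\kappa_0$ is the same as knowing $x$, and knowing $\kappa_k$ is the same as knowing $y$. For each value of $T$ the agents therefore play the chosen game, and Lemma 6 applies again. □

**Theorem 2.** *If $H$ is not tame, then $\mathrm{GapMEU}(H)$ is NEXP-complete, already for some constant $\varepsilon$. With $\varepsilon$ part of the input, it remains NEXP-complete when the blind treewidth is bounded by a constant that depends only on $H$.*

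*Proof.* A strategy can be guessed and evaluated in exponential time. Transformation 2 or 3 produces in polynomial time a diagram that follows $H$ and has $\mathrm{MEU}=(1+\mathrm{cut})/2$. Lemma 5(i) then gives hardness for a constant $\varepsilon$.

For the second claim, use the sequential graphs of Lemma 5(ii). Copying, selecting an end and adding keys are all done symbol by symbol. Apart from $\tau,\alpha,\beta$, each chance or decision variable thus has a position $i\in\{1,\dots,L\}$, and there are boundedly many variables at each position. A chance variable at position $i$ has its parents among $\tau$ and the variables at positions $i-1$ and $i$. The value variable depends only on $\tau,\alpha,\beta$ and position $L$. The sets formed by $\tau,\alpha,\beta$ and two consecutive positions give the treewidth bound. □

In particular, approximation is NEXP-hard for just two binary decisions, each of which observes one output stream of a hidden Markov model.

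**Corollary 2.** *If $H$ is not tame, then $\mathrm{GapMEU}(H)$ is NP-hard on flat diagrams for some constant $\varepsilon$.*

*Proof.* Apply the proof of Lemma 5(i) to the explicit version of (F3). This gives a graph with $L=1$ and polynomial $q$. Apply Transformation 2 or 3, and merge the visible variables of each block into one variable. Sum out the other chance variables, replacing the utility by its conditional expectation given the visible variables. Since $H$ is fixed, all tables have polynomial size. □

*Remark 4.* The additive error in Theorem 1 cannot be dropped unless $\mathrm{NEXP}=\mathrm{NP}^{\mathrm{PP}}$. Consider the tame pattern with arcs $X\to D$ and $Y\to D'$, and let $X$ and $Y$ be uniform. Let the remainder generate $x,\tau,y$, and pay $1$ if $X=x$, $Y=y$ and $\alpha\oplus\beta=\tau$. Then $\mathrm{MEU}=q^{-3L}(1+\mathrm{cut})/2$, so exact computation is NEXP-hard.

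Theorems 1 and 2 together answer our question.

**Corollary 3.** *Unless $\mathrm{NEXP}=\mathrm{NP}^{\mathrm{PP}}$, the problem $\mathrm{GapMEU}(H)$ has a polynomial-time many-one reduction to MAP if and only if $H$ is tame.*

## 7 Conclusions

The exponential size of strategies does not by itself prevent a reduction from approximate MEU to MAP. For a fixed pattern there are exactly two obstacles. One is dependence between two agents' observations that their shared observations do not explain. The other is a wide channel from an agent to another who lacks some of its chance observations. Without these obstacles the problem reduces to MAP, and with either of them it is NEXP-complete. The same boundary holds at bounded blind treewidth, and in flat diagrams it separates quasi-polynomial approximation from NP-hardness.

The results have some limitations. The degree of the polynomial in Lemma 4 grows quickly with the pattern, so the reduction is not practical as it stands. It estimates the optimal value and does not return a strategy. The classification allows arbitrary utilities, and prescribing the parents of the value variables may make further patterns easy. Finally, we have not determined whether every tame pattern is in AM when the treewidth is unbounded.
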